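# Parameter estimation for the Vasicek model driven by an arbitrary Gaussian noise: Brownian motion is the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the drift of a Vasicek model whose noise is any continuous Gaussian process with known covariance and subexponentially growing variance. We prove a dichotomy. Either the mean reversion speed $k$ can be recovered without error in finite time, or an explicit likelihood estimator is strongly consistent and converges at rate at least $\sqrt T$. Every limit law of its normalized error has second moment at most $2k$, the Brownian value, and the Brownian confidence intervals remain valid. We characterize equality, obtain the sharp constant when the variance grows exponentially, and decide exactly when the long-run mean can be estimated consistently.

## 1 Introduction

We consider the estimation of the drift in the Vasicek model
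$$dX_t=k(\mu-X_t)\,dt+dG_t,\qquad t\in[0,T],\quad X_0=0, \tag{1.1}$$
from one continuously observed trajectory. Here $G$ is a centered Gaussian process with known covariance $R(t,s)=\mathbb E[G_tG_s]$. The parameters $k>0$ and $\mu\ne0$ are unknown. The case $\mu=0$ is discussed in Remark 4.5.

The model was proposed for interest rates by Vasicek (1977), with Brownian noise. In that case the maximum likelihood estimator of $k$ is efficient and has asymptotic variance $2k$ (Kutoyants, 2004).

The same constant has since been found for several other noises. For fractional Brownian motion see Kleptsyna and Le Breton (2002) and Brouste and Kleptsyna (2010), and, with unknown $\mu$, Tanaka et al. (2020) and Chiba and Takabatake (2022). For mixed fractional Brownian motion see Chigansky and Kleptsyna (2019). The result closest in spirit to ours is that of Brouste et al. (2014) in discrete time. They show that, for a class of regular stationary Gaussian noises, the likelihood estimator of an autoregression behaves as it does for white noise.

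To treat noises without self-similarity or stationary increments, Chen and Zhou (2020) introduced the condition
$$\Big|\frac{\partial^2R}{\partial t\,\partial s}(t,s)-C_\beta|t-s|^{2\beta-2}\Big|\le C'_\beta(ts)^{\beta-1},\qquad \tfrac12<\beta<1. \tag{1.2}$$
Our starting point is Pei (2020), who studies moment and least squares estimators for (1.1) under (1.2). The rate $\sqrt T$ for $k$ is obtained there when $\beta<3/4$, with variances that diverge as $\beta\uparrow3/4$. Berry–Esseen bounds for such estimators are given by Chen and Cheng (2022) and, for fractional noise, by Douissi (2026).

All these results use some structure of the noise. We ask how hard an *arbitrary* Gaussian noise can make the problem, and we assume only a growth bound.

**Assumption 1.1.** The process $G$ has continuous paths, $G_0=0$, and for some $\lambda\ge0$,
$$\limsup_{t\to\infty}\frac1{2t}\log R(t,t)\le\lambda .$$

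Every noise of polynomial growth, including the whole class (1.2), satisfies this with $\lambda=0$. The noise may be rough, analytic or degenerate. We write $R^*(T)=\max_{t\le T}R(t,t)$.

To define the estimators, put
$$Vf(t)=\int_0^tf(s)\,ds,\qquad g(t)=t,\qquad W^a=G+ag,\qquad\alpha=k\mu .$$
Then (1.1) reads $(1+kV)X=W^\alpha$. Let $\zeta$ be a standard normal variable independent of $G$. Let $\mathfrak H_T$ be the Cameron–Martin space of $W^\zeta$ on $[0,T]$, that is, the Hilbert space with reproducing kernel $R(t,s)+ts$.

We call the noise *regular at $T$* if $V$ maps $\mathfrak H_T$ into itself and is Hilbert–Schmidt there, and *singular at $T$* otherwise. In the regular case we set
$$\mathcal I_T=\|V(1+kV)^{-1}\|_2^2,$$
where $\|\cdot\|_2$ is the Hilbert–Schmidt norm on $\mathfrak H_T$. In the singular case we set $\mathcal I_T=\infty$.

Apply the Gram–Schmidt procedure to the values of $W^\zeta$ at the rational times in $[0,T]$. This gives finite combinations of point evaluations $\ell_1,\ell_2,\dots$ for which the $\ell_i(W^\zeta)$ are independent standard normal variables. The functions $e_i(t)=\mathbb E[\ell_i(W^\zeta)W^\zeta_t]$ form an orthonormal basis of $\mathfrak H_T$. In the regular case we define
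$$\widehat k_T=-\frac{\sum_i\big[\ell_i(X)\,\ell_i(VX)-\ell_i(Ve_i)\big]}{\sum_i\ell_i(VX)^2}. \tag{1.3}$$

We shall see that $\widehat k_T$ maximizes the likelihood integrated over $\alpha\sim N(0,1)$, and that $\mathcal I_T$ is the Fisher information of this likelihood. Unlike the Skorohod integral in the least squares estimator, (1.3) is computed from the path and $R$ alone. In the singular case, $\widehat k_T$ denotes the estimator of the following theorem.

**Theorem 1.2.** *The noise is singular at $T$ if and only if there is an estimator based on $(X_t)_{t\le T}$ that equals $k$ almost surely for all $k>0$ and $\mu\neq0$.*

In both cases we put
$$\widehat\mu_T=\frac1{\widehat k_T}\sum_i\ell_i(g)\,\ell_i(X+\widehat k_TVX).$$

**Theorem 1.3.** *Let Assumption 1.1 hold. For every deterministic sequence $T_n\uparrow\infty$, we have $\widehat k_{T_n}\to k$ almost surely. Moreover,*
$$\widehat\mu_T-\mu=O_P\big(T^{-1}(1+\sqrt{R^*(T)})\big).$$
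*If $\|g\|_{\mathfrak H_T}\to1$, then $\widehat\mu_T\to\mu$ in probability. Otherwise no consistent estimator of $\mu$ exists, even when $k$ is known.*

Our main result is the following. Write $\bar\Phi$ for the standard normal tail function.

**Theorem 1.4.** *Let Assumption 1.1 hold and put $v=2(k+\lambda)$. Then*
$$\liminf_{T\to\infty}\frac{\mathcal I_T}T\ge\frac1v, \tag{1.4}$$
*and $\sqrt T(\widehat k_T-k)=O_P(1)$. Every limit in law $\Lambda$ of $\sqrt T(\widehat k_T-k)$ along a sequence $T_n\to\infty$ satisfies*
$$\mathbb E\Lambda^2\le v,\qquad \mathbb P(\pm\Lambda\ge x\sqrt v)\le\bar\Phi(x)\quad\text{for all }x\ge1. \tag{1.5}$$
*We have $\mathbb E\Lambda^2=v$ if and only if $\mathcal I_{T_n}/T_n\to1/v$, and then $\Lambda\sim N(0,v)$.*

For every $\lambda$, the constant $v$ is attained and is optimal (Proposition 4.3). Taking $\lambda=0$, Brownian motion is least favourable among all Gaussian noises of subexponential growth. In particular, the interval
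$$\widehat k_T\pm1.96\sqrt{2\widehat k_T/T}$$
has asymptotic coverage at least $95\%$ for each of them. Under (1.2) we obtain the rate $\sqrt T$ and the bound $2k$ for every $\beta\in(1/2,1)$. As usual for likelihood methods, we need the whole covariance $R$, whereas the moment estimator needs only $\beta$ and $C_\beta$.

The idea behind (1.4) is to compare the model with an explosive one. The relative entropy between the speeds $k$ and $-k$ is exactly $2k^2\mathcal I_T$. When $\lambda=0$, the endpoint $X_T$ alone contributes at least $kT+o(T)$ to it, whatever the noise. The passage to (1.5) needs further arguments, since we have no ergodic theorem and no local asymptotic normality.

Section 2 collects the tools and derives the likelihood. Section 3 proves Theorems 1.2 and 1.3 and the bound (1.4). Section 4 completes the proof of Theorem 1.4.

## 2 Preliminary

In this section $T$ is fixed. Let $\mathcal C$ be the space of continuous functions on $[0,T]$ vanishing at $0$, and let $\mathfrak H=\mathfrak H_T$. We write $\|\cdot\|$ for the norm of $\mathfrak H$ and for the operator norm on it. Spectral statements refer to complexified spaces. Constants $C$ may change from line to line.

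We use three classical facts about a compact operator $K$ on a Hilbert space. Let $z_i$ be its eigenvalues, in order of decreasing modulus, and $s_i$ its singular values.

**(O1)** (Carleman; Dunford and Schwartz, 1963, Ch. XI.) For Hilbert–Schmidt $K$, the determinant $\det_2(1-K)=\prod_i(1-z_i)e^{z_i}$ is analytic in $K$, and
$$|{\det}_2(1-K)|\le e^{\|K\|_2^2/2},\qquad |{\det}_2(1-K)|\,\|(1-K)^{-1}\|\le e^{(1+\|K\|_2^2)/2},$$
the latter when $1-K$ is invertible.

**(O2)** (Weyl, Lidskii; Gohberg and Krein, 1969.) We have $|z_1\cdots z_i|\le s_1\cdots s_i$. If $K$ is trace class, then $\operatorname{tr}K=\sum_iz_i$.

**(O3)** (Sakhnovich; Gohberg and Krein, 1970.) If $K$ is quasinilpotent and $K+K^*$ is Hilbert–Schmidt, then $K$ is Hilbert–Schmidt.

For $c\in\mathbb R$ let $A_c=V(1+cV)^{-1}$, so that $A_cf(t)=\int_0^te^{-c(t-s)}f(s)\,ds$. On $\mathcal C$ these operators commute, and they are injective and quasinilpotent. Hence they have no eigenvalues. They satisfy
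$$(1+bV)(1+cV)^{-1}=1+(b-c)A_c,\qquad A_b=A_c\big(1+(b-c)A_c\big)^{-1}. \tag{2.1}$$
If one $A_c$ restricts to a compact operator on $\mathfrak H$, it is therefore quasinilpotent there, and by (2.1) every $A_b$ is compact and quasinilpotent on $\mathfrak H$. Likewise, if one $A_c$ is Hilbert–Schmidt, then all are, including $A_0=V$.

For the following facts on Gaussian measures see Bogachev (1998, Chs. 2, 3, 6). We have $\ell_i(f)=\langle f,e_i\rangle$ for $f\in\mathfrak H$, and $W^\zeta=\sum_i\ell_i(W^\zeta)e_i$ almost surely in $\mathcal C$. The formula $\xi(f)=\sum_i\langle f,e_i\rangle\ell_i(W^\zeta)$ defines an isonormal process on $\mathfrak H$. Let $\mathcal F_T=\sigma(W^\zeta_t:t\le T)$. Since $g(t)=\mathbb E[\zeta W_t^\zeta]$,
$$g\in\mathfrak H,\qquad\|g\|\le1,\qquad \xi(g)=\mathbb E[\zeta\mid\mathcal F_T],\qquad\mathbb E[\zeta\,\xi(f)]=\langle g,f\rangle. \tag{2.2}$$

The first lemma transfers estimates from the random intercept $\zeta$ to a fixed one.

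**Lemma 2.1.** *Let $p$ be a polynomial of degree at most two whose coefficients are $\sigma(G)$-measurable and take values in a finite-dimensional normed space. Then $\mathbb E|p(a)|^2\le C_a\mathbb E|p(\zeta)|^2$, where $C_a$ depends only on $a$.*

*Proof.* Expansion in Hermite polynomials gives
$$p(a)=\mathbb E\big[\big(1+a\zeta+\tfrac12(a^2-1)(\zeta^2-1)\big)p(\zeta)\,\big|\,G\big].$$
Apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.2.** *Let $Y\not\equiv0$ be a Gaussian vector in a separable Hilbert space, not necessarily centered. Then $\mathbb P(\|Y\|^2\le\delta\,\mathbb E\|Y\|^2)\le2\sqrt\delta$ for all $\delta>0$.*

*Proof.* Choose a basis in which the coordinates are independent, $Y_i\sim N(m_i,\sigma_i^2)$. For $t>0$, the inequality $e^x\ge1+x$ gives
$$\mathbb Ee^{-tY_i^2}=\Big[(1+2t\sigma_i^2)\exp\frac{2tm_i^2}{1+2t\sigma_i^2}\Big]^{-1/2}\le(1+2t\,\mathbb EY_i^2)^{-1/2}.$$
So $\mathbb Ee^{-t\|Y\|^2}\le(1+2t\,\mathbb E\|Y\|^2)^{-1/2}$. Use Markov's inequality with $1/t=\delta\,\mathbb E\|Y\|^2$. ∎

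For a Hilbert–Schmidt operator $B$ on $\mathfrak H$, put $BW^a=\sum_i\ell_i(W^a)Be_i$ and
$$Q_B(a)=\|BW^a\|^2,\qquad S_B(a)=\sum_i\big[\ell_i(W^a)\langle BW^a,e_i\rangle-\langle Be_i,e_i\rangle\big].$$
When $B=A_c$, the element $BW^a$ agrees almost surely with its pathwise meaning. The variable $S_B(\zeta)$ is the double Wiener–Itô integral of $(B+B^*)/2$. Thus it is centered, and
$$\mathbb ES_B(\zeta)^2=\|B\|_2^2+\operatorname{tr}B^2\le2\|B\|_2^2,\qquad\mathbb EQ_B(\zeta)=\|B\|_2^2. \tag{2.3}$$

By Lemma 2.1, the series $S_B(a)$ converges in $L^2$ for every $a$, and $\mathbb ES_B(a)^2\le2C_a\|B\|_2^2$. Both $S_B$ and $Q_B$ are polynomials of degree at most two in $a$, with $\sigma(G)$-measurable coefficients. Since $W^a=W^\zeta+(a-\zeta)g$,
$$\begin{aligned}BW^a&=BW^\zeta+(a-\zeta)Bg,\\ S_B(a)&=S_B(\zeta)+(a-\zeta)\,\xi\big((B+B^*)g\big)+(a-\zeta)^2\langle Bg,g\rangle.\end{aligned} \tag{2.4}$$
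Also $\mathbb EQ_B(a)=\mathbb EQ_B(0)+a^2\|Bg\|^2$ lies between $(1\wedge a^2)\|B\|_2^2$ and $(1\vee a^2)\|B\|_2^2$. As $\alpha\neq0$, Lemma 2.2 gives, for $B\ne0$,
$$\mathbb P\big(Q_B(\alpha)\le\delta\|B\|_2^2\big)\le\frac{2\sqrt\delta}{1\wedge|\alpha|}. \tag{2.5}$$

We shall also use the formula for linear transformations of a Gaussian measure. If $B$ is Hilbert–Schmidt, $1-B$ is invertible and $F$ is bounded and measurable, then
$$\mathbb E\Big[F(W^\zeta-BW^\zeta)\,|{\det}_2(1-B)|\,e^{S_B(\zeta)-Q_B(\zeta)/2}\Big]=\mathbb EF(W^\zeta). \tag{2.6}$$

For $c\in\mathbb R$, let $\Pi_c$ be the law of $X^c=(1+cV)^{-1}W^\zeta$ on $[0,T]$. In the regular case we abbreviate $S_T=S_{A_k}$ and $Q_T=Q_{A_k}$.

**Proposition 2.3.** *Suppose that the noise is regular at $T$. For all $h\in\mathbb R$,*
$$\frac{d\Pi_{k-h}}{d\Pi_k}(X^k)=L_T(h):=\exp\Big(hS_T(\zeta)-\frac{h^2}2Q_T(\zeta)\Big). \tag{2.7}$$
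*Furthermore $\mathbb ES_T(\zeta)^2=\mathbb EQ_T(\zeta)=\mathcal I_T$. The series in (1.3) converge in probability, and*
$$\widehat k_T-k=-S_T(\alpha)/Q_T(\alpha). \tag{2.8}$$

*Proof.* Since $A_k$ is quasinilpotent, $\det_2(1-hA_k)=1$ and $\operatorname{tr}A_k^2=0$. The moment identities follow from (2.3). By (2.1),
$$(1+(k-h)V)^{-1}(1-hA_k)W^\zeta=X^k,$$
so (2.6) with $B=hA_k$ gives (2.7).

The operator $V-A_k=kVA_k$ is trace class and quasinilpotent, so it has trace zero. Since $VX=A_kW^\alpha$ and $X=W^\alpha-kVX$, the numerator in (1.3) equals $S_T(\alpha)-kQ_T(\alpha)$. The denominator is $Q_T(\alpha)$, which is positive by (2.5). ∎

To obtain one version of (1.3) for all parameters, let $P_N$ project onto $e_1,\dots,e_N$, and choose $N_j$ with $\sum_j\|(1-P_{N_j})V\|_2<\infty$. Along $N_j$ the partial sums converge almost surely for every $(k,\mu)$.

For $T'<T$, the restriction map $\pi:\mathfrak H_T\to\mathfrak H_{T'}$ satisfies $\pi\pi^*=1$ and $\pi V=V\pi$. So regularity at $T$ implies regularity at $T'$. Thus the noise is either singular at all large $T$ or regular at all $T$.

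In the second case, $Q_T(a)$ and $\mathcal I_T$ are nondecreasing in $T$, and the density process $L_T(h)$ is an $(\mathcal F_T)$-martingale. So is $S_T(\zeta)$. Indeed, it is the $L^1$ derivative of $L_T(h)$ at $h=0$, because a variable in the second chaos has an exponential moment.

## 3 Strong consistency

### 3.1 The singular case

Fix a time $T$ at which the noise is singular. Constants in this subsection may depend on $T$. Let
$$\Sigma=\{c\in\mathbb R:\ A_c\mathfrak H\not\subset\mathfrak H\}.$$
For $c\notin\Sigma$, the operator $A_c$ is bounded on $\mathfrak H$ by the closed graph theorem. By (2.1), $\Sigma$ is closed.

The next proof uses the functional calculus of Wermer (1952), in the manner familiar for Schatten class perturbations of unitary operators (see Radjabalipour and Radjavi, 1975).

**Lemma 3.1.** *Let $b,c\notin\Sigma$ be distinct, and let $U=(1+bV)(1+cV)^{-1}$. Then $UU^*-1$ is not Hilbert–Schmidt on $\mathfrak H$.*

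*Proof.* Suppose that it is. By (2.1), $U$ is invertible on $\mathfrak H$. The polar decomposition then gives $U=O+K$, with $O$ unitary and $K$ Hilbert–Schmidt. For $|z|<1$,
$$1-zU=(1-zO)(1-K_z),\qquad K_z=z(1-zO)^{-1}K,\qquad\|K_z\|_2\le\frac C{1-|z|}.$$
As $U$ has no eigenvalues, $\log|\det_2(1-K_z)|$ is harmonic in the unit disc. It vanishes at $0$ and is at most $C(1-|z|)^{-2}$ by (O1). Harnack's inequality on the disc of radius $(1+|z|)/2$ bounds it below by $-C(1-|z|)^{-3}$. By (O1) again,
$$\|(1-zU)^{-1}\|\le\exp\big(C(1-|z|)^{-3}\big).$$
Apply Cauchy's estimate on $|z|=1-n^{-1/4}$, and repeat the argument for $U^{-1}$. This gives
$$\|U^n\|\le\exp(C|n|^{3/4}),\qquad n\in\mathbb Z.$$

Let $\varphi(z)=\sum_n\varphi_nz^n$ be a function on the unit circle, of Gevrey order $5/4$, that vanishes near $1$. Then $|\varphi_n|\le Ce^{-\varepsilon|n|^{4/5}}$ for some $\varepsilon>0$, so $\varphi(U)=\sum_n\varphi_nU^n$ converges in norm.

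On $\mathcal C$, the spectrum of $U$ is $\{1\}$. For $f\in\mathfrak H$, the $\mathcal C$-valued function $\Psi(z)=(1-zU)^{-1}f$ is therefore analytic for $z\ne1$. Its expansions at $0$ and at $\infty$ give, for $0<r<1$,
$$\sum_nr^{|n|}\varphi_nU^nf=\frac1{2\pi}\int_0^{2\pi}\varphi(e^{-i\theta})\big[\Psi(re^{i\theta})-\Psi(e^{i\theta}/r)\big]d\theta .$$
The right side tends to $0$ as $r\uparrow1$. Hence $\varphi(U)=0$.

Each $U^n-O^n$ is compact, so $\varphi(O)$ is compact. Since $\varphi$ can be chosen nonzero at any given point other than $1$, the essential spectrum of $O$ is contained in $\{1\}$. Thus $U-1=(b-c)A_c$ is compact, and all the $A_a$ are compact and quasinilpotent on $\mathfrak H$.

Take $a=(b+c)/2$ and $h=(b-c)/2$. Then $U=(1-hA_a)^{-1}(1+hA_a)$, and
$$(1-hA_a)(UU^*-1)(1-hA_a)^*=2h(A_a+A_a^*).$$
By (O3), $A_a$ is Hilbert–Schmidt. This contradicts singularity. ∎

*Proof of Theorem 1.2.* An estimator without error would make the laws $\Pi_k$, $k>0$, mutually singular. In the regular case (2.7) excludes this. We now construct such an estimator in the singular case.

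*Step 1: linear statistics.* For $\ell\in\mathcal C^*$, let $|\ell|^2=\mathbb E\,\ell(W^\zeta)^2$. Since $\alpha\ne0$, this is comparable to $\mathbb E\,\ell(W^\alpha)^2$. Recall that $f\in\mathfrak H$ if and only if $|\ell(f)|\le C|\ell|$ for some $C$ and all $\ell$. Hence $c\notin\Sigma$ if and only if $|\ell A_c|\le C|\ell|$ for some $C$ and all $\ell$.

Writing $\ell=\nu(1+cV)$, we can thus choose, for each $c\in\Sigma$ and $n\ge1$, a functional $\nu_{c,n}\in\mathcal C^*$ with
$$|\nu_{c,n}V|=1,\qquad|\nu_{c,n}(1+cV)|\le2^{-n}.$$
Let $\Sigma_n$ be a maximal $2^{-n}$-separated subset of $\Sigma\cap[-n,n]$. Define the seminorms
$$p_n(y)=2^{n/2}\max_{c\in\Sigma_n}\ \max_{|b-c|\le2^{-n}}\big|\nu_{c,n}\big((1+bV)y\big)\big|,$$
with $p_n=0$ if $\Sigma_n$ is empty.

The inner maximum is attained at an endpoint. So $p_n(y)$ is the maximum of $|\ell(y)|$ over $O(n2^n)$ functionals, each with $|\ell|\le2^{1-n/2}$. Gaussian tail bounds and the Borel–Cantelli lemma give $p_n(W^\alpha)\to0$ almost surely. If $k\notin\Sigma$, the same argument gives $p_n(VX)=p_n(A_kW^\alpha)\to0$ almost surely.

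If $k\in\Sigma$, then for large $n$ we may take $b=k$ with a suitable $c\in\Sigma_n$. This gives
$$p_n(VX)\ge2^{n/2}|\nu_{c,n}(VW^\alpha)|,$$
which tends to infinity almost surely by Lemma 2.2 and Borel–Cantelli.

The path therefore reveals whether $k\in\Sigma$. If so, $k$ is almost surely the only $\kappa$ for which
$$p_n(X+\kappa VX)=p_n\big(W^\alpha+(\kappa-k)VX\big)\to0.$$

*Step 2: quadratic statistics.* It remains to recover $k$ when $k\notin\Sigma$. Fix $c\notin\Sigma$, independently of $k$. For $b\in\mathbb R$, put $M_b=(1+bV)(1+cV)^{-1}$, which is bounded on $\mathfrak H$, and $\Gamma_b=M_bM_b^*$. By (2.1),
$$\Gamma_b-\Gamma_{b'}=(b-b')D_{b+b'},\qquad D_s=A_c+A_c^*+(s-2c)A_cA_c^*.$$
If $b,b'\notin\Sigma$ are distinct, Lemma 3.1 applied to $M_{b'}^{-1}M_b$ shows that $D_{b+b'}$ is not Hilbert–Schmidt.

We claim that there are finite matrices $F_j$ in the basis $(e_i)$ such that $\sum_j\|F_j\|_2<\infty$ and
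$$\operatorname{tr}(F_jD_s)\not\to0\quad\text{whenever }D_s\text{ is not Hilbert–Schmidt}. \tag{3.1}$$
For one such $s$, rescaled finite sections of $D_s$ give $\operatorname{tr}(F_jD_s)=1$ with $\|F_j\|_2\le2^{-j}$. Since $D_s$ is affine in $s$, this sequence fails (3.1) for at most one other value. If it does, we interlace it with a second sequence built for that value.

Put
$$\chi_j(b,y)=\sum_{i,i'}F_j(i,i')\,\ell_i(M_by)\,\ell_{i'}(M_by)-\operatorname{tr}(F_j\Gamma_b).$$
Then $\chi_j(b,W^\zeta)=S_{M_b^*F_jM_b}(\zeta)$. By (2.3) and Lemma 2.1, $\chi_j(b,W^\alpha)\to0$ almost surely for each $b$. Since $\chi_j$ is quadratic in $b$, this holds almost surely for all $b$ at once.

Call $\kappa\notin\Sigma$ *admissible* if $\chi_j(b,X+\kappa VX)\to0$ for all $b$. Almost surely, $k$ is admissible. Conversely, the identity $M_k(X+\kappa VX)=M_\kappa W^\alpha$ gives
$$\chi_j(k,X+\kappa VX)=\chi_j(\kappa,W^\alpha)+(\kappa-k)\operatorname{tr}(F_jD_{\kappa+k}).$$
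By (3.1), almost surely no $\kappa\ne k$ is admissible.

The conditions in both steps are Borel in $(X,\kappa)$ and do not involve the unknown parameters. The measurable selection theorem therefore gives a universally measurable estimator equal to $k$ almost surely. ∎

### 3.2 The regular case

**Proposition 3.2.** *If the noise is regular at $T$, then for every $\theta>0$,*
$$\mathcal I_T\ge\frac1{(k+\theta)^2}\left(\log\frac{(e^{\theta T}-1)^2}{\theta^2\,(4R^*(T)+k^{-2})}-1\right).$$
*In particular, (1.4) holds under Assumption 1.1.*

*Proof.* For $c\neq0$ we have
$$X_T^c=G_T-c\int_0^Te^{-c(T-s)}G_s\,ds+\zeta\,\frac{1-e^{-cT}}c .$$
Since $\zeta$ is independent of $G$,
$$\operatorname{Var}X_T^k\le4R^*(T)+k^{-2},\qquad\operatorname{Var}X_T^{-\theta}\ge\theta^{-2}(e^{\theta T}-1)^2. \tag{3.2}$$
By Proposition 2.3, the relative entropy of $\Pi_k$ with respect to $\Pi_{-\theta}$ is
$$-\mathbb E\log L_T(k+\theta)=\tfrac12(k+\theta)^2\mathcal I_T.$$
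It is at least the relative entropy between the laws of the two endpoints, which are centered Gaussian. Hence
$$(k+\theta)^2\mathcal I_T\ge\log\frac{\operatorname{Var}X_T^{-\theta}}{\operatorname{Var}X_T^k}-1,$$
and the first claim follows from (3.2).

Under Assumption 1.1 we have $R^*(T)\le e^{2\lambda T+o(T)}$. So $\liminf\mathcal I_T/T\ge2(\theta-\lambda)/(k+\theta)^2$. Take $\theta=k+2\lambda$. ∎

*Proof of Theorem 1.3.* For the assertion on $\widehat k$, Theorem 1.2 lets us assume that the noise is regular at all $T$. The sets
$$\mathcal N_j=\{n:2^j\le\mathcal I_{T_n}<2^{j+1}\}$$
are finite by (1.4). Doob's inequality for $S_T(\zeta)$, followed by Lemma 2.1 with the maximum norm, gives
$$\mathbb E\max_{n\in\mathcal N_j}S_{T_n}(\alpha)^2\le C2^j.$$
By the monotonicity of $Q_T$ and (2.5),
$$\mathbb P\Big(\min_{n\in\mathcal N_j}Q_{T_n}(\alpha)\le j^{-3}2^j\Big)\le Cj^{-3/2}.$$
By Borel–Cantelli, almost surely $|S_{T_n}(\alpha)|\le j2^{j/2}$ and $Q_{T_n}(\alpha)>j^{-3}2^j$ for all large $j$ and all $n\in\mathcal N_j$. Then $|\widehat k_{T_n}-k|\le j^42^{-j/2}$ by (2.8), which proves strong consistency.

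We turn to $\widehat\mu_T$, in both the regular and the singular case. By (2.2),
$$\rho_T^2:=1-\|g\|^2_{\mathfrak H_T}=\operatorname{Var}(\zeta\mid\mathcal F_T),$$
which is nonincreasing in $T$. Let $m_T(y)=\sum_i\ell_i(g)\ell_i(y)$. Then $m_T(W^\zeta)=\xi(g)$, and Lemma 2.1 gives $\mathbb E(m_T(W^\alpha)-\alpha)^2\le C\rho_T^2$. Moreover
$$\|(\widehat k_T-k)VX\|_{\mathfrak H_T}=O_P(1).$$
Indeed, this quantity vanishes in the singular case. In the regular case it equals $|S_T(\alpha)|/\sqrt{Q_T(\alpha)}$, and we use (2.3), Lemma 2.1 and (2.5).

Let $\ell\in\mathcal C^*$ and $\varepsilon^2=\mathbb E(\ell(W^\zeta)-\zeta)^2$. Projection on $\mathcal F_T$ shows that $\rho_T\le\varepsilon$, and that $|m_T(f)-\ell(f)|\le\varepsilon\|f\|$ for $f\in\mathfrak H_T$. Since $X+\widehat k_TVX=W^\alpha+(\widehat k_T-k)VX$, we obtain
$$\big|\widehat k_T\widehat\mu_T-\alpha-(\widehat k_T-k)\,\ell(VX)\big|\le\varepsilon\,O_P(1), \tag{3.3}$$
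where the factor $O_P(1)$ does not depend on $\ell$.

First take $\ell(y)=y(T)/T$. Then $\varepsilon=\sqrt{R(T,T)}/T$ and $\ell(VX)=\mu+(G_T-X_T)/(kT)$. Thus
$$\widehat k_T(\widehat\mu_T-\mu)=(\widehat k_T-k)\frac{G_T-X_T}{kT}+O_P(\varepsilon).$$
As $\mathbb E|X_T|\le|\mu|+2\sqrt{R^*(T)}$, the stated rate follows.

If $\rho_T\to0$, a fixed finite combination $\ell$ of point evaluations makes $\varepsilon$ as small as we wish. Then (3.3) gives $\widehat\mu_T\to\mu$ in probability.

Otherwise $\rho_T\ge\rho>0$ for all $T$. Every $\ell$ with $\ell(g)=1$ then has $\mathbb E\,\ell(G)^2\ge\rho^2$. So $g$ has norm at most $1/\rho$ in the Cameron–Martin space of $G$ on $[0,T]$, for every $T$. By the Cameron–Martin formula, the laws of $X$ for one value of $k$ and two values of $\mu$ are contiguous. No estimator of $\mu$ can then be consistent. ∎

## 4 Asymptotic behaviors

### 4.1 The possible limits

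Throughout this section Assumption 1.1 holds and $v=2(k+\lambda)$. We first split the score into a Gaussian part, which already carries information at least $1/v$, and an independent remainder.

**Proposition 4.1.** *Suppose that $T_n\to\infty$ and $\mathcal I_{T_n}/T_n\to J<\infty$. Along a subsequence,*
$$\Big(\frac{S_{T_n}(\alpha)}{\sqrt{T_n}},\frac{Q_{T_n}(\alpha)}{T_n}\Big)\xrightarrow{\ law\ }\big(\sqrt q\,(Z+u),\ q(1+d)\big).$$
*Here $q\in[1/v,J]$ is a constant, $Z\sim N(0,1)$ is independent of the random pair $(u,d)$, $d\ge0$, and*
$$\mathbb E\exp(xu-x^2d/2)\le1\qquad\text{for all }x\in\mathbb R. \tag{4.1}$$
*If $q=J$, then $u=d=0$. If $q<J$, then $d>0$ almost surely.*

*Proof.* Let $B_n=A_k/\sqrt{T_n}$, acting on $\mathfrak H_{T_n}$. Passing to a subsequence, we may assume that $s_i(B_n)\to\sigma_i$ for every $i$. Put
$$q=J-\sum_i\sigma_i^2\ge0.$$

*Step 1: $q\ge1/v$.* Write $T=T_n$, and let $\eta_i$ be independent standard normal variables. The variable $Q_T(\zeta)/T$ has the law of $\sum_is_i(B_n)^2\eta_i^2$. Since $s_i(B_n)^2\le C/i$, the sum over $i>r$ has variance at most $C/r$. Therefore
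$$Q_T(\zeta)/T\xrightarrow{\ law\ }q+\sum_i\sigma_i^2\eta_i^2 .$$
For every $\varepsilon>0$, this limit is less than $q+\varepsilon$ with positive probability. By (2.3) and (3.2), the event
$$\Omega_T=\big\{Q_T(\zeta)\le(q+\varepsilon)T,\ |S_T(\zeta)|\le\varepsilon T,\ |X^k_T|\le e^{(\lambda+\varepsilon)T}\big\}$$
thus has probability bounded away from zero for large $n$.

Let $\theta=k+2\lambda$ and $h=k+\theta$. By (2.7) and (3.2),
$$e^{-h\varepsilon T-h^2(q+\varepsilon)T/2}\,\mathbb P(\Omega_T)\le\mathbb E\big[L_T(h)\mathbf 1_{\Omega_T}\big]\le\mathbb P\big(|X_T^{-\theta}|\le e^{(\lambda+\varepsilon)T}\big)\le Ce^{(\lambda+\varepsilon-\theta)T}.$$
Let $n\to\infty$ and then $\varepsilon\downarrow0$. We obtain $q\ge2(\theta-\lambda)/h^2=1/v$.

*Step 2: splitting the operator.* Choose $r_n\to\infty$ so slowly that $|s_i(B_n)-\sigma_i|\le2^{-r_n}$ for $i\le r_n$. Let $B_n'$ consist of the first $r_n$ terms of the singular value decomposition of $B_n$. The sequence $\sigma_i$ is nonincreasing and square summable, so $r\sigma_r^2\to0$. Hence
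$$\|B_n'\|_2^2\to J-q,\qquad\|B_n-B_n'\|_2^2\to q,\qquad\sqrt{r_n}\,\|B_n-B_n'\|\to0.$$

Let $E_n$ be the span of $g$ and the ranges of $B_n'$ and $B_n'^*$. Its dimension is at most $2r_n+1$. Let $P$ be the projection onto $E_n^\perp$ and put $K_n=P(B_n-B_n')P$. Then
$$\|B_n-B_n'-K_n\|_2\le2\sqrt{2r_n+1}\,\|B_n-B_n'\|\to0,\qquad\|K_n\|\to0,\qquad\|K_n\|_2^2\to q. \tag{4.2}$$

We claim that $\operatorname{tr}K_n^2\to0$. Since $\operatorname{tr}B_n^2=0$ and $B_n'K_n=K_nB_n'=0$, it suffices to prove that $\operatorname{tr}B_n'^2\to0$.

By (O1), the norms $\|(1-zB_n)^{-1}\|$ are uniformly bounded for $z$ in any fixed disc. As $\|B_n-B'_n\|\to0$, the operator $1-zB_n'$ is invertible on that disc for large $n$. So the spectral radius of $B'_n$ tends to zero. By (O2) and the arithmetic–geometric mean inequality, its eigenvalues satisfy
$$|z_i(B_n')|\le\frac1i\sum_{j\le i}(\sigma_j+2^{-j}).$$
The right side is square summable by Hardy's inequality. Dominated convergence gives $\operatorname{tr}B_n'^2=\sum_iz_i(B_n')^2\to0$, as claimed.

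*Step 3: convergence in law.* We have $K_ng=K_n^*g=0$. By (2.4), $S_{K_n}(a)$ and $Q_{K_n}(a)$ do not depend on $a$, and they are functions of $\xi$ restricted to $E_n^\perp$. By (4.2), $Q_{K_n}\to q$ in $L^2$. By (2.3) and Step 2, $\mathbb ES_{K_n}^2\to q$.

The contraction of the kernel of $S_{K_n}$ with itself has norm at most $\|K_n\|\,\|K_n\|_2\to0$. The fourth moment theorem of Nualart and Peccati (2005) therefore gives $S_{K_n}\to\sqrt q\,Z$ in law.

By (2.4), the polynomials $S_{B_n'}(\cdot)$ and $Q_{B_n'}(\cdot)$ are functions of $\zeta$ and of $\xi$ restricted to $E_n$. By (2.2), these variables are jointly independent of $\xi$ restricted to $E_n^\perp$. The coefficients of the two polynomials are also $\sigma(G)$-measurable, so they are independent of $\zeta$, and they are bounded in $L^1$.

Along a further subsequence, the polynomials thus converge in law to random polynomials $S_\infty$ and $Q_\infty\ge0$, jointly with $\zeta$ and $S_{K_n}$. In the limit, $Z$, $\zeta$ and $(S_\infty,Q_\infty)$ are independent. The ranges of $B'_n$ and $K_n$ are orthogonal, so (4.2) gives
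$$\big(\zeta,\ S_{B_n}(a),\ Q_{B_n}(a)\big)\xrightarrow{\ law\ }\big(\zeta,\ \sqrt q\,Z+S_\infty(a),\ q+Q_\infty(a)\big), \tag{4.3}$$
both for fixed $a$ and for $a=\zeta$.

Put $u=S_\infty(\alpha)/\sqrt q$ and $d=Q_\infty(\alpha)/q$. If $q=J$, then $\|B_n'\|_2\to0$, so $u=d=0$. If $q<J$, then (2.5) applied to $B'_n$ shows that $d>0$ almost surely.

*Step 4: proof of (4.1).* The identity $\mathbb EL_T(h)=1$ is an average over $\zeta$, and we need to localize it at $\zeta=\alpha$. Let $\varphi\ge0$ be bounded and continuous. Put
$$\varphi_t=\mathbb E[\varphi(\zeta)\mid\mathcal F_t],\qquad L^{(n)}=L_{T_n}(x/\sqrt{T_n}).$$
For $M>0$ and $t\le T_n$, the martingale property gives
$$\begin{aligned}\mathbb E\big[\varphi(\zeta)(L^{(n)}\wedge M)\big]&=\mathbb E\big[\varphi_{T_n}(L^{(n)}\wedge M)\big]\\&\le\mathbb E\big[\varphi_t\,L_t(x/\sqrt{T_n})\big]+M\,\mathbb E|\varphi_{T_n}-\varphi_t|.\end{aligned}$$
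For fixed $t$, we have $L_t(x/\sqrt{T_n})\to1$ in $L^1$. Also the bounded martingale $\varphi_t$ converges in $L^1$. Let $n\to\infty$, then $t\to\infty$, and then $M\to\infty$. Using (4.3) and integrating out $Z$, we get
$$\mathbb E\big[\varphi(\zeta)\,e^{xS_\infty(\zeta)-x^2Q_\infty(\zeta)/2}\big]\le\mathbb E\varphi(\zeta).$$

Since $\zeta$ is independent of $(S_\infty,Q_\infty)$, it follows that $\mathbb Ee^{xS_\infty(a)-x^2Q_\infty(a)/2}\le1$ for almost every $a$. By continuity of the polynomials and Fatou's lemma, this holds for every $a$. Taking $a=\alpha$ and rescaling $x$ gives (4.1). ∎

### 4.2 Comparison with Brownian noise

Inequality (4.1) is the standard hypothesis in the theory of self-normalized processes, and integrating it over $x$ is the method of mixtures (de la Peña et al., 2004). We use it to show that the remainder $(u,d)$ cannot increase the second moment or the tails of the error.

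**Lemma 4.2.** *Let $Z\sim N(0,1)$ be independent of a pair $(u,d)$ satisfying $d\ge0$ and (4.1). Put $Y=(Z+u)/(1+d)$. Then*
$$\mathbb EY^2\le1,\qquad\mathbb P(\pm Y\ge x)\le\bar\Phi(x)\quad\text{for }x\ge1.$$
*If $\mathbb EY^2=1$, then $d=0$ almost surely.*

*Proof.* For $w\ge1$ let
$$\psi(w)=2\log\frac{1+w}2-\frac32\log w+1-\frac1w.$$
Then $\psi(1)=0$ and
$$\psi'(w)=\frac{w^2-w+2}{2w^2(1+w)}>0.$$
Take $w=1+2d$, and apply $s\le e^{s-1}$ to $s=(1+u^2)/w$. This gives
$$\mathbb E[Y^2\mid u,d]=\frac{1+u^2}{(1+d)^2}\le e^{-\psi(w)}\,w^{-1/2}e^{u^2/w}.$$
Integrating (4.1) against the $N(0,2)$ law in $x$ gives $\mathbb E[w^{-1/2}e^{u^2/w}]\le1$. Hence $\mathbb EY^2\le1$, and equality forces $w=1$ almost surely.

For the tails, fix $x\ge1$ and let $m=-\bar\Phi'(x)/\bar\Phi(x)$. The Mills ratio bound gives $m\le x+1/x\le2x$. Since $\bar\Phi$ is log-concave, $\bar\Phi(x+y)\le\bar\Phi(x)e^{-my}$ for all real $y$. Therefore
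$$\mathbb P(Y\ge x)=\mathbb E\,\bar\Phi(x+xd-u)\le\bar\Phi(x)\,\mathbb Ee^{mu-mxd}\le\bar\Phi(x)\,\mathbb Ee^{mu-m^2d/2}\le\bar\Phi(x).$$
Replacing $(Z,u)$ by $(-Z,-u)$ gives the other tail. ∎

*Proof of Theorem 1.4.* The bound (1.4) was proved in Proposition 3.2. So every sequence $T_n\to\infty$ has a subsequence along which $\mathcal I_{T_n}/T_n\to J\in[1/v,\infty]$.

If $J=\infty$, the normalized error tends to zero in probability. In the singular case this is Theorem 1.2. In the regular case, (2.8), (2.3), Lemma 2.1 and (2.5) give $\widehat k_T-k=O_P(\mathcal I_T^{-1/2})$.

If $J<\infty$, then by (2.8) and Proposition 4.1, along a further subsequence,
$$\sqrt{T_n}\,(\widehat k_{T_n}-k)\xrightarrow{\ law\ }-\frac1{\sqrt q}\cdot\frac{Z+u}{1+d},\qquad q\ge\frac1v.$$
This proves tightness, and Lemma 4.2 gives (1.5).

Suppose that $\mathbb E\Lambda^2=v$. On each subsequence as above we must have $J<\infty$, $q=1/v$ and $d=0$. By Proposition 4.1, $J=q=1/v$. Hence $\mathcal I_{T_n}/T_n\to1/v$. Conversely, $J=1/v$ forces $q=J$, so that $u=d=0$ and $\Lambda\sim N(0,v)$. ∎

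**Proposition 4.3.** *Let $G_t=\int_0^te^{\lambda s}\,dB_s$, where $B$ is a Brownian motion. Then $\sqrt T(\widehat k_T-k)\to N(0,v)$ in law. No estimator of $k$ has local asymptotic minimax quadratic risk below $v$, even when $\mu$ is known.*

*Proof.* Assumption 1.1 holds. The Cameron–Martin norm of $G$ is given by $\|f\|_0^2=\int_0^Te^{-2\lambda t}f'(t)^2dt$. Since $\|g\|_0<\infty$, this norm is equivalent to that of $\mathfrak H_T$, and $\|f\|\le\|f\|_0$. In particular the noise is regular. We have
$$\mathbb E\|A_kG\|_0^2=\int_0^T\!\!\int_0^te^{-2(k+\lambda)(t-s)}\,ds\,dt\le\frac Tv.$$
Also $kA_kg=g-f$, where $f(t)=(1-e^{-kt})/k$, $\|g\|\le1$ and $\|f\|_0^2\le1/v$. Thus
$$\mathcal I_T=\mathbb E\|A_kG\|^2+\|A_kg\|^2\le T/v+C,$$
and Theorem 1.4 gives the normal limit.

When $\mu$ is known, observing $X$ is equivalent to observing $e^{-\lambda t}(X_t-\mu)$. This is a classical Ornstein–Uhlenbeck process with speed $k+\lambda$. Its laws are locally asymptotically normal with Fisher information $1/v$, and the Hájek–Le Cam bound applies (Kutoyants, 2004, Ch. 2). ∎

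**Remark 4.4.** Some growth condition is necessary. For $G_t=\int_0^te^{s^3}dB_s$, the inequality $t^3-s^3\ge t^2(t-s)$ gives
$$\mathbb E\int_0^\infty e^{-2t^3}(X_t-\mu)^2\,dt<\infty.$$
By Girsanov's theorem, the relative entropy between the laws for two speeds and the same $\mu$ is bounded in $T$. So $k$ has no consistent estimator.

**Remark 4.5 (the case $\mu=0$).** Suppose that $\mu=0$ is known and $G\not\equiv0$. Take $g=0$ and $\alpha=1$ in the definitions, so that $\widehat k_T$ is the ordinary maximum likelihood estimator in the regular case. All statements about $k$ in Theorems 1.2–1.4 remain true.

Indeed, their proofs use the form of $g$ only through (3.2), and the upper bound there still holds. For the lower bound, note that for $\theta>\lambda$,
$$e^{-\theta T}X_T^{-\theta}\to\theta\int_0^\infty e^{-\theta s}G_s\,ds\quad\text{in }L^2.$$
The variance of the limit is analytic in $\theta$. It is not identically zero, by uniqueness of Laplace transforms. Outside a discrete set of $\theta$, we thus have $\operatorname{Var}X_T^{-\theta}\ge c_\theta e^{2\theta T}$ for large $T$, with $c_\theta>0$. It suffices to let such $\theta$ tend to $k+2\lambda$ in the proofs of Propositions 3.2 and 4.1.

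Finally, suppose that $\mu$ is unknown and may vanish, and that $R(t,t)=o(t^2)$, as under (1.2). Put $\varepsilon_T=(1+\sqrt{R^*(T)})/T\to0$. The sample mean of $X$ equals $\mu+O_P(\varepsilon_T)$. Use the estimator with $g=0$ when the sample mean has modulus at most $\sqrt{\varepsilon_T}$, and the one with $g(t)=t$ otherwise. The choice is correct with probability tending to one, so tightness and (1.5) hold for every real $\mu$.
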